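# Approximation thresholds for totally unimodular robust two-stage problems under consistent selection constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the robust two-stage problem of Büsing and Schmitz, in which the solutions for all demand scenarios must agree on a set of fixed elements and the worst-case cost is minimized. We assume a totally unimodular matrix, binary variables, non-negative costs, and an explicit list of arbitrarily many scenarios. For classes of matrices whose columns may be repeated and negated, we determine the best constant approximation ratio, assuming $\mathcal P\neq\mathcal{NP}$.

For every such class that is closed under direct sums, this ratio equals a Helly number: the least $h$ such that an instance is feasible whenever any $h$ of its scenarios are jointly feasible. We also classify all minor-closed classes in which any element may be fixed. A constant ratio exists exactly if the connected members have bounded rank, and we identify the best one. Feasibility is decidable in polynomial time exactly if the class omits a member of each of five explicit families. Finally, the robust representative multi-selection problem, which has no negated columns, has best ratio $e/(e-1)$.

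*Keywords:* robust two-stage, discrete demand uncertainty, approximation threshold, Helly number, regular matroid

## 1. Introduction

Many planning problems require some decisions before the demand is known and allow the others to wait. Büsing and Schmitz [7] model this by splitting the elements of a combinatorial optimization problem into fixed and free ones. Each demand scenario receives its own solution, but all solutions use the same fixed elements. Minimizing the largest scenario cost is the robust two-stage problem under consistent selection constraints (Rob2S≡).

They show that the problem is solvable in polynomial time if the matrix is totally unimodular and the number of fixed elements is constant. They then examine selections, paths, and $b$-matchings on several graph classes, and find $\mathcal{NP}$-hardness even for very simple structures. This leaves two general questions. What can a polynomial-time algorithm guarantee, and which property of the matrix decides this?

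We address both questions for totally unimodular matrices with binary variables, non-negative costs, and a number of scenarios that is part of the input. Our contribution has three parts. In the first two, columns may be repeated and negated, which in a network means adding parallel and reverse arcs.

First, we consider any class of matrices, with prescribed positions for the fixed elements, that is closed under direct sums. We prove that its approximation threshold equals the number of scenarios needed to witness infeasibility. The lower bound assumes only $\mathcal P\neq\mathcal{NP}$. For example, the threshold is exactly $2^r$ if the fixed columns of each block have rank at most $r$. It is exactly $\ell$ for networks whose blocks are outerplanar with at most $\ell$ vertices.

Second, we classify all minor-closed classes in which any element may be fixed. Each class has an exact constant threshold, or polynomial-time feasibility but no constant ratio, or $\mathcal{NP}$-complete feasibility. The last boundary rests on a new structure theorem for regular matroids.

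Third, we prove that the threshold of the robust representative multi-selection problem is $e/(e-1)$.

The paper is organized as follows. Section 2 discusses earlier work. Section 3 defines the problem and states the main theorems. Sections 4–6 treat the three parts in turn, and Section 7 concludes. The structure theorem is proved in Appendix A.

## 2. Related work

Consistent selection constraints generalize the consistent flow constraints of Büsing, Koster, and Schmitz [5, 6]. These papers and [7] give hardness results, exact algorithms for special cases, and pseudo-polynomial algorithms on series-parallel graphs for a constant number of scenarios. Atamtürk and Zhang [2] describe robust first-stage network decisions by cut inequalities, and we use the matroid form of this idea. Kong et al. [18] give conditions under which the extensive form of a two-stage program is totally unimodular. Eisenbrand and Rothvoss [12] solve two-stage integer programs with few variables per stage. Kober [17] studies integer programs with bounded subdeterminants and two non-zeros per row outside a few rows and columns. Similar systems occur in Section 5, without a bound on the subdeterminants.

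Approximability has mostly been studied under cost uncertainty. For min-max representative selection, Deineko and Woeginger [8] prove inapproximability results. Kasperski et al. [16] round a linear program to obtain a ratio equal to the largest number of alternatives in a group. We use a linear program of the same kind, but our blocks have arbitrarily many alternatives. Goerigk et al. [14] give a 2-approximation for a two-stage version with convex cost uncertainty.

Our rounding step selects a centerpoint. Deriving centerpoints from Helly numbers is classical; see Basu and Oertel [3] for the lattice setting. The integer Helly theorem is due to Doignon [11], and the tightening of inequalities in Section 4 follows Scarf [24]. Our exact lower bounds use the following result.

**Theorem 2.1** (Guruswami and Lee [15]). *For all integers $q,Q\ge2$ and all $\varepsilon>0$, it is $\mathcal{NP}$-hard to distinguish the following cases for a $qQ$-uniform hypergraph.*

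- *Yes: the vertices have a $q$-coloring in which every edge contains each color at least $Q-1$ times.*
- *No: every set containing an $\varepsilon$-fraction of the vertices contains an edge.*

Our reduction for cycles uses the link between sensitivity and small certificates observed by Nisan [21]. Small certificates are decoded as in the work of Brakensiek and Guruswami [4].

The closest structural results describe graphs without a large $K_{2,n}$ minor (Ding [9]) and without a large theta graph (Ding and Marshall [10]). Our proof covers all regular matroids and does not use these results. Its first step adapts Seymour's argument on contracting a largest circuit; see [22].

## 3. Problem formulation

An *instance* consists of a totally unimodular matrix $A$ with columns indexed by $U=U^{\rm fix}\mathbin{\dot\cup}U^{\rm free}$, costs $c\in\mathbb Z_{\ge0}^U$, and integer demands $b^1,\dots,b^k$. A *robust solution* is a tuple of vectors $x^\lambda\in\{0,1\}^U$, $\lambda\in[k]$, that satisfy $Ax^\lambda=b^\lambda$ and agree on $U^{\rm fix}$. Its cost is $\max_\lambda c^Tx^\lambda$. Repeated columns model capacities encoded in unary. Free slack columns, counted as part of $A$, model inequalities.

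A *$\rho$-approximation* is a polynomial-time algorithm that correctly reports infeasibility or returns a robust solution of at most $\rho$ times the optimal cost. A problem has *threshold* $h$ if it has an $h$-approximation and $\rho$-approximation is $\mathcal{NP}$-hard for all $1\le\rho<h$. Threshold $\infty$ means that every constant ratio is $\mathcal{NP}$-hard.

**Definition 3.1** (template). *A template $(A,F)$ is a totally unimodular matrix with columns $A_e$, $e\in E$, together with a set $F\subseteq E$. An instance is built on $(A,F)$ if each of its columns equals $A_e$ or $-A_e$ for some $e\in E$, where $e\in F$ for each fixed column.*

**Definition 3.2** (Helly number). *The Helly number of a template is the least $h\ge1$ such that an instance built on it is feasible whenever all its subinstances with at most $h$ scenarios are feasible.*

The direct sum of templates has a block-diagonal matrix and the union of their sets $F$.

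**Theorem 3.1.** *Let $\mathcal C$ be a non-empty class of templates closed under direct sums. On the instances built on members of $\mathcal C$, the threshold of* Rob2S≡ *equals the supremum of the Helly numbers in $\mathcal C$.*

For the second theorem we use standard matroid terminology [22]. The column matroid $M(A)$ is regular, so it is binary and has no Fano minor. We identify graphs with their cycle matroids.

**Definition 3.3** (obstructions). *For $n\ge3$, the obstructions of order $n$ are:*

1. *the graph $K_{2,n}$;*
2. *the crossed ladder $L_n$, with $n$ layers of two vertices and all four edges between consecutive layers;*
3. *the theta graph $\Theta_n$, with three internally disjoint paths of $n$ edges between two vertices;*
4. *the necklace $O_n$, obtained from a cycle of length $n$ by replacing each edge by two parallel paths of length two, called a bead;*
5. *the dual matroid $M^*(K_{3,n})$.*

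*A regular matroid is $n$-free if it has none of these as a minor.*

Let $\mathcal M$ be a minor-closed class of regular matroids. We write Rob2S≡$(\mathcal M)$ for the problem on the instances built on templates $(A,E)$ with $M(A)\in\mathcal M$. A simple connected matroid is *recurrent* if direct sums of arbitrarily many copies of it belong to $\mathcal M$. Let $h(\mathcal M)$ be the supremum of the Helly numbers of the templates $(A,E)$ with $M(A)$ recurrent, or $1$ if there are none.

**Theorem 3.2.** *Let $\mathcal M$ be a minor-closed class of regular matroids.*

*(a) If its connected members have bounded rank, then $h(\mathcal M)$ is finite and is the threshold of* Rob2S≡$(\mathcal M)$.

*(b) If its connected members have unbounded rank and, for some $n$, all members are $n$-free, then the threshold is $\infty$. Feasibility is decidable in polynomial time, and there is a $|U|$-approximation.*

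*(c) In all other cases, feasibility is strongly $\mathcal{NP}$-complete.*

The proofs follow in Sections 4 and 5. We end this section with two tools.

Pivoting and removing redundant rows preserve total unimodularity and Helly numbers. We may thus assume that $A$ has full row rank and contains an identity matrix on any chosen basis. The matrix then splits into *blocks*, one for each component of $M(A)$. Zero columns are discarded.

A *normal* is a row of $A_B^{-1}$ for some basis $B$, or the negative of such a row. Equivalently, $y$ is a normal if $y^TA$ is a $\{0,\pm1\}$-vector whose support is a cocircuit. In a network, these vectors $y^TA$ are the signed minimal cuts.

Every real vector $y$ has a *conformal decomposition* $y=\sum_j\omega_jy_j$. Here $\omega_j>0$, each $y_j$ is a normal, and each $y_j^TA_e$ is zero or has the sign of $y^TA_e$. Indeed, these sign conditions define a pointed cone whose extreme rays are generated by normals. We write $t_+=\max\{t,0\}$.

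**Lemma 3.1.** *Let $S$ be a family of columns $\pm A_e$. An integer vector $w$ is the sum of a subfamily of $S$ if and only if $y^Tw\le\sigma_S(y):=\sum_{a\in S}(y^Ta)_+$ for all normals $y$.*

*Proof.* By total unimodularity, $w$ is such a sum if and only if it lies in $\{\sum_a x_aa:0\le x\le1\}$. This polytope has support function $\sigma_S$, which is additive along conformal decompositions. Hence the inequalities for normals imply those for all $y$. ∎

Let $z$ denote the sum of the selected fixed columns. By Lemma 3.1, an instance is feasible if and only if some integer vector $z$ satisfies

$$y^Tz\le\sigma_{U^{\rm fix}}(y),\qquad y^T(b^\lambda-z)\le\sigma_{U^{\rm free}}(y)\qquad\text{for all normals }y\text{ and all }\lambda\in[k].\tag{1}$$

Conversely, one scenario can express any single inequality of this kind.

**Lemma 3.2.** *Let $S$ be a family of fixed columns $\pm A_e$, and let $N\ge|S|$. Add $2N$ free copies of cost zero of every column $A_e$. For each normal $y$ and each integer $\beta$ with $|\beta|\le N-|S|$, there is a demand $b(y,\beta)$ with the following properties for every first-stage sum $z$.*

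*(i) The demand can be met if and only if $y^Tz\le\beta$.*

*(ii) If we also add $N$ free copies of cost one of every $A_e$ and every $-A_e$, it can always be met, and the least second-stage cost is $(y^Tz-\beta)_+$.*

*Moreover, the neutral demand $NA\mathbf 1$ can always be met at second-stage cost zero.*

*Proof.* Choose $g$ with $s:=y^TA_g\ne0$. Set $v^0_e=N(1-y^TA_e)$ and $b(y,\beta)=Av^0+\beta sA_g$. Let $t=\beta-y^Tz$.

If $Av=b(y,\beta)-z$, then $t=\sum_e(y^TA_e)(v_e-v_e^0)$. Every summand is non-negative for $v\in[0,2N]^E$, and each element of cost one lowers the sum by at most one. This proves necessity in (i) and the lower bound in (ii).

Choose a basis $B$ that meets the support of $y^TA$ only in $g$. Obtain $v$ from $v^0$ by adding $A_B^{-1}(\beta sA_g-z)$ on $B$. Then $v_g=v_g^0+st$ with $|t|\le N$, and $|v_e-N|\le|S|$ for $e\in B-g$. So $v\in[0,2N]^E$ if $t\ge0$. Otherwise only $v_g$ leaves its interval, by exactly $-t$. For the neutral demand, subtract $A_B^{-1}z$ from $N\mathbf 1$ on $B$. ∎

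## 4. Classes closed under direct sums

In this section, we prove Theorem 3.1. Section 4.1 describes the Helly number geometrically. Section 4.2 gives the algorithm and the matching lower bound.

### 4.1. Notations and Helly numbers

For a template $(A,F)$, let $\Lambda$ be the lattice generated by the columns in $F$, and let $r(F)$ be their rank. A system of inequalities $y_j^Tz\le\beta_j$, with normals $y_j$ and integers $\beta_j$, is *critical* if it has no solution in $\Lambda$ but every proper subsystem has one.

By Doignon's theorem [11], a finite system of linear inequalities without a solution in $\mathbb Z^r$ has such a subsystem of size at most $2^r$. Thus critical systems have size at most $2^{r(F)}$.

**Lemma 4.1.** *The Helly number of a template of positive rank is the largest size of a critical system.*

*Proof.* If an instance is infeasible, system (1) contains a critical system. The scenarios that contribute to it already form an infeasible instance.

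Conversely, take a critical system and a solution in $\Lambda$ for each maximal proper subsystem. Choose a family of fixed columns for which all these solutions are first-stage sums. Lemma 3.2(i) gives an infeasible instance with one scenario per inequality that becomes feasible when any scenario is removed. ∎

**Lemma 4.2.** *If $M(A)$ is connected and $(A,F)$ has Helly number $h$, then $r(F)\le h^2$.*

*Proof.* Let $F_0$ be a maximal independent subset of $F$, and assume $|F_0|\ge2$. In a connected matroid, each element can be deleted or contracted so that the result is connected [22]. Hence $M(A)$ has a connected minor on $F_0$.

Lemos and Oxley [20] show that a connected matroid with at least two elements, largest circuit size $s$, and largest cocircuit size $s^*$ has at most $ss^*/2$ elements. So $M(A)$ has a circuit $C$ and a cocircuit $D$ with $|F_0|\le|C\cap F_0|\,|D\cap F_0|/2$, where both intersections have at least two elements. We bound their sizes by $h$.

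Suppose that normals $y_1,\dots,y_t$, viewed as functions on the span of $F$, sum to zero and that any $t-1$ of them are independent. Then the system $y_j^Tz\le-1$, $j\in[t]$, is critical, so $t\le h$.

For $D$, extend $F_0$ to a basis $B$. On the span of $F$, the normal of $D$ is a signed sum of the rows of $A_B^{-1}$ indexed by $D\cap F_0$. Thus $|D\cap F_0|+1\le h$.

For $C$, negate columns so that those of $C$ sum to zero, and write $C\cap F_0=\{a_1,\dots,a_s\}$. Extend $C-a_s$ to a basis $B$. Let $y_i$ be the row of $A_B^{-1}$ for $a_i$ if $i<s$, and let $y_s=0$. For $i\ne j$, the vector $y_i-y_j$ has value $1$ on $a_i$, value $-1$ on $a_j$, and value $0$ on the rest of $B\cup C$. It is therefore a normal. The $s$ cyclic differences $y_i-y_{i+1}$ show that $s\le h$. ∎

### 4.2. Complexity

Consider one block of an instance. Let $\varphi_0(z)$ be the least cost of fixed columns with sum $z$. Let $\varphi_\lambda(z)$ be the least cost of free columns with sum $b^\lambda-z$. Let $Z\subseteq\Lambda$ be the set on which all these functions are finite. The key step replaces a distribution on $Z$ by a single point that is good for all scenarios at once.

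**Lemma 4.3.** *Suppose that the block has Helly number at most $h$. For every probability distribution $\mu$ on $Z$, there is $z^*\in Z$ with $\varphi_\lambda(z^*)\le h\,\mathbb E_\mu[\varphi_\lambda]$ for all $\lambda\in\{0,\dots,k\}$.*

*Proof.* For each normal $y$, let $\beta_y$ be the least integer with $\mu(y^Tz>\beta_y)<1/h$. Any $h$ of the inequalities $y^Tz\le\beta_y$ have a common solution in the support of $\mu$. By Lemma 4.1, some $z^*\in\Lambda$ satisfies all of them. The minimality of $\beta_y$ gives

$$\mu(y^Tz\ge y^Tz^*)\ge1/h\qquad\text{for every normal }y.\tag{2}$$

In particular, $z^*$ satisfies (1), so $z^*\in Z$.

Fix $\lambda$. If $\lambda=0$, let $S$ be the family of fixed columns and $w=z$. Otherwise let $S$ be the family of free columns and $w=b^\lambda-z$. Write $\psi(w)=\varphi_\lambda(z)$, and let $w^*$ correspond to $z^*$. Since the normals are closed under negation, (2) also holds for $w$ and $w^*$.

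By total unimodularity and linear programming duality, some real vector $y$ satisfies

$$\psi(w^*)=y^Tw^*-\sum_{a\in S}(y^Ta-c_a)_+.$$

Take a conformal decomposition $y=\sum_j\omega_jy_j$ and let $P_j=\{a\in S:y_j^Ta=1\}$. Then $\sum_{j:a\in P_j}\omega_j=(y^Ta)_+$. For $y^Ta>0$, set $\theta_a=\min\{1,c_a/y^Ta\}$, and define $\gamma_j=\sum_{a\in P_j}(1-\theta_a)$. As $c\ge0$, we obtain

$$\psi(w^*)=\sum_j\omega_j(y_j^Tw^*-\gamma_j).\tag{3}$$

If $x\in\{0,1\}^S$ selects columns with sum $w$, then $y_j^Tw\le\sum_{a\in P_j}x_a$. Hence $(y_j^Tw-\gamma_j)_+\le\sum_{a\in P_j}\theta_ax_a$. We multiply by $\omega_j$, sum over $j$, and use $\theta_a\,y^Ta\le c_a$. This gives

$$\psi(w)\ge\sum_j\omega_j(y_j^Tw-\gamma_j)_+.\tag{4}$$

By (2), the expectation of each term in (4) is at least $1/h$ times its value at $w^*$. With (3), we conclude that $\mathbb E_\mu[\psi]\ge\psi(w^*)/h$. ∎

This lemma leads to the following algorithm.

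**Algorithm 4.1**

*Input:* an instance built on a template with Helly number at most $h$

*Output:* a robust solution of at most $h$ times the optimal cost, if the instance is feasible

*Method:*

1. For each block $i$, list $Z_i$ and compute the functions $\varphi_{i,\lambda}$. If some $Z_i$ is empty, report infeasibility.
2. By linear programming, find distributions $\mu_i$ on $Z_i$ that minimize $\max_{\lambda\in[k]}\sum_i\mathbb E_{\mu_i}[\varphi_{i,0}+\varphi_{i,\lambda}]$.
3. Search each $Z_i$ for a point $z_i^*$ as in Lemma 4.3.
4. Return cheapest fixed and free selections for these points.

*Proof of Theorem 3.1.* Let $h$ be the supremum, and first let it be finite. Each block of an instance, together with its fixed columns, is a template of Helly number at most $h$. This holds because every instance built on the block is, up to pivoting and zero rows, built on a member of $\mathcal C$.

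By Lemma 4.2, the fixed columns of a block have rank at most $h^2$. Each has coordinates in $\{0,\pm1\}$ with respect to a maximal independent set of them. So there are at most $(2|U|+1)^{h^2}$ candidates for the points of $Z_i$, and linear programming evaluates each one. Algorithm 4.1 therefore runs in polynomial time. The value in step 2 is at most the optimal cost, and step 3 loses a factor of at most $h$.

Now let $1\le\rho<h$, where $h=\infty$ is allowed. Some template in $\mathcal C$ has a critical system $y_j^Tz\le\beta_j$, $j\in[q]$, with $q>\rho$. For $j=1,\dots,q$ in turn, let $z_j\in\Lambda$ minimize $y_j^Tz$ subject to the other current inequalities, and raise $\beta_j$ to $y_j^Tz_j-1$. The system stays unsolvable in $\Lambda$. In the end, $z_j$ violates only inequality $j$, and it does so by exactly one.

Take fixed columns of cost zero for which all $z_j$ are first-stage sums. Add the free columns of Lemma 3.2(ii). This gadget has constant size.

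Given a hypergraph from Theorem 2.1 with $\varepsilon=1/q$, form the direct sum of one gadget per vertex. Create a scenario for each edge and each $j\in[q]$. It has demand $b(y_j,\beta_j)$ at the vertices of the edge and the neutral demand elsewhere.

In the Yes case, choose $z_j$ at the vertices of color $j$. The cost of a scenario is the number of vertices of its color in its edge. This is at most $qQ-(q-1)(Q-1)=Q+q-1$.

In the No case, take any robust solution and color each vertex with an inequality that its first-stage sum violates. A largest color class contains an edge, so some scenario costs at least $qQ$. For large $Q$, we have $qQ/(Q+q-1)>\rho$. ∎

**Corollary 4.1.** *(i) For the templates in which $F$ has rank at most $r$ in every block, the threshold is $2^r$. The lower bound already holds for networks.*

*(ii) For directed networks with unary capacities whose blocks are outerplanar and have at most $\ell\ge2$ vertices, the threshold is $\ell$.*

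*Proof.* The Helly number of a direct sum is the maximum over its blocks.

(i) The upper bound is Doignon's theorem. For the lower bound, let $F$ be a perfect matching in a complete digraph on $2r$ vertices, and use coordinates with respect to $F$. For every $I\subseteq[r]$, a minimal cut yields the inequality $\sum_{i\in I}z_i-\sum_{i\notin I}z_i\le|I|-1$. Every integer point violates the inequality for $I=\{i:z_i\ge1\}$. The characteristic vector of $I$ violates no other. So the system is critical.

(ii) A block with two vertices has Helly number two. In a larger block, direct the outer cycle and write $z=\sum_ep_eA_e$ over its arcs, with $p$ integral. Each minimal cut contains exactly two of these arcs, with opposite signs, and every pair occurs. The inequalities thus read $p_e-p_f\le\beta$. Critical systems of difference constraints are negative cycles, so their largest size is the length of the outer cycle. ∎

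## 5. Minor-closed classes

In this section, we prove Theorem 3.2. Section 5.1 states the structure theorem, and Section 5.2 derives the classification.

### 5.1. Notations and structure

A set of matroid elements is *thin* if every cocircuit contains at most two of them. The outer cycle of a 2-connected outerplanar graph is an example. The next theorem shows that excluding the five obstructions forces a thin set of almost full rank. It is proved in Appendix A.

**Theorem 5.1.** *For every $n\ge3$, there is a constant $\kappa$ such that every simple connected $n$-free matroid $M$ has an independent thin set $T$ with $|T|\ge r(M)-\kappa$. For fixed $n$, such a set can be computed from a representation in polynomial time.*

### 5.2. Complexity

The following paragraphs treat part (a), the two halves of part (b), and part (c).

*Complexity for blocks of bounded rank.*

*Proof of Theorem 3.2(a).* There are finitely many simple connected members, and $h(\mathcal M)$ is finite by Doignon's theorem. The lower bound is Theorem 3.1, applied to direct sums of copies of one template.

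In any instance, the number of blocks whose simplification is not recurrent is bounded by a constant. We enumerate the first-stage sums of these blocks. For each choice, we run Algorithm 4.1 with their distributions concentrated on the chosen sums. The best result has ratio at most $h(\mathcal M)$. ∎

*Complexity for $n$-free matroids.*

**Lemma 5.1.** *For fixed $n$, the instances with an $n$-free column matroid have a $|U|$-approximation.*

*Proof.* We decide feasibility for each block separately. Apply Theorem 5.1 to its simplification, extend $T$ to a basis $B$, and pivot so that $A_B$ is the identity. Every normal is now a $\{0,\pm1\}$-vector with at most two non-zeros on $T$.

There are $O(3^\kappa|T|^2+3^\kappa)$ such vectors. We impose (1) for all of them, which adds only valid inequalities. We then enumerate the at most $(2|U|+1)^\kappa$ values of $z$ on $B\setminus T$. Each remaining inequality has at most two variables, with coefficients $\pm1$. An integer solution of such a system can be found in polynomial time if one exists [19]. Linear programming then recovers the selections.

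Finally, find the least $\gamma\in\{0\}\cup c(U)$ for which the elements of cost at most $\gamma$ admit a robust solution. This solution costs at most $|U|\gamma$, and the optimum is at least $\gamma$. ∎

*Complexity for cycles.*

**Lemma 5.2.** *On the instances built on a single directed cycle, the threshold is $\infty$.*

*Proof.* We reduce from Label Cover [1, 23]. The input is a bipartite graph with a map $\pi_{uv}:[R]\to[R]$ for each edge from a left vertex $u$ to a right vertex $v$. A labeling $\ell$ satisfies the edge if $\pi_{uv}(\ell(u))=\ell(v)$. For every $\delta>0$, there is a constant $R$ for which it is $\mathcal{NP}$-hard to distinguish whether all edges or at most a $\delta$-fraction can be satisfied. Given $\rho$, take $\delta<1/\rho^2$.

The cycle has an arc $(w,I)$ for every vertex $w$ and every $I\subseteq[R]$. Each arc $e$ has one fixed copy of cost zero, whose value we call $f(e)$. As exceptions, we set $f(u,[R])=1$ for left vertices and $f(v,\emptyset)=0$ for right vertices. These constants are absorbed into the demands.

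Each arc also has two free copies of cost zero and one free copy of cost one. On right arcs, the costly copy is reversed. So the net free flow ranges over $[0,3]$ on left arcs and over $[-1,2]$ on right arcs. Its least cost is one at the values $3$ and $-1$, and zero otherwise.

A demand $Ad$ is met exactly if, for some integer $t$, the free flow on each arc $e$ equals $d_e+t-f(e)$. We use three kinds of scenarios, with $d_e=1$ unless stated otherwise.

1. For each left arc $(u,I)$: $d=0$ on $(u,I)$, and $d=2$ on $(u,I-a)$ for all $a\in I$.
2. For each right arc $(v,J)$: $d=2$ on $(v,J)$, and $d=0$ on $(v,J+a)$ for all $a\notin J$.
3. For each edge $uv$ and all $I,J$ with $\pi_{uv}(I)\subseteq J$: $d=0$ on $(u,I)$, and $d=2$ on $(v,J)$.

Suppose that $\ell$ satisfies all edges. Set $f(w,I)=1$ exactly if $\ell(w)\in I$. In each scenario, let $t$ be the value of $f$ on the first arc named. Only the arc with $a=\ell(u)$ in kind 1, or $a=\ell(v)$ in kind 2, can incur a cost. So the robust cost is at most one.

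Conversely, consider a solution of cost at most $\rho$. For a left vertex $u$, let $I_u$ be minimal with $f(u,I_u)=1$. Its scenario of kind 1 forces $t\ge1$ and thus costs at least $|I_u|$. For a right vertex $v$, let $J_v$ be maximal with $f(v,J_v)=0$. Its scenario of kind 2 forces $t\le0$ and thus costs at least $R-|J_v|$.

Scenarios of kind 3 force $f(u,I)\le t\le f(v,J)$. Hence $\pi_{uv}(I_u)\not\subseteq J_v$ for every edge. Random labels from the sets $I_u$ and $[R]\setminus J_v$ satisfy each edge with probability at least $1/\rho^2>\delta$. ∎

*Proof of Theorem 3.2(b).* Lemma 5.1 gives the algorithm. By Lemma A.1, connected $n$-free matroids of large rank have large circuits. So $\mathcal M$ contains all cycles, and Lemma 5.2 applies. ∎

*Complexity for the obstructions.*

*Proof of Theorem 3.2(c).* Membership in $\mathcal{NP}$ is clear. In each of the five families, every member is a minor of the next. Hence $\mathcal M$ contains a whole family.

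We place binary variables on some elements by giving each of them one fixed copy. By Lemma 3.2(i), two scenarios prescribe the signed sum of the variables in any cocircuit.

We reduce from One-in-Three 3SAT without negations [13], whose constraints are equations $\xi_1+\xi_2+\xi_3=1$. With auxiliary variables, these can also be written as equations $\xi=\eta+\zeta$ together with a single equation $o=1$. We use the first form for the first two families and the second form for the others.

*The graph $K_{2,n}$.* Let $s,t$ be the two hubs, and place $\xi_i$ on the arc $(s,v_i)$. For any set $I$, the vertex set $\{s\}\cup\{v_i:i\notin I\}$ defines a minimal cut with sum $\sum_{i\in I}\xi_i$.

*The crossed ladder $L_{2n}$.* Let the layers be $\{u_j,v_j\}$, and place $\xi_i$ on $(u_{2i-1},u_{2i})$. Take all $u_{2i-1}$, the vertices $v_{2i}$ with $i\in I$, and the vertices $u_{2i}$ with $i\notin I$. This set and its complement induce paths. The cut is thus minimal, and its sum is $\sum_{i\in I}\xi_i$.

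*The theta graph.* Direct all three paths from one branch vertex to the other, and leave one arc of each path without a variable. Any choice of one arc per path is a cocircuit with equal signs. Place the given variables on the first path. For each equation $\xi=\eta+\zeta$, place new variables $a$ and $b$ on the second and third path. Impose $\eta+a=1$, $\zeta+b=1$, and $\xi+a+b=2$. Also impose $o=1$.

*The necklace.* Direct all arcs around the necklace. Choosing one arc from each path in each of two beads gives a cocircuit, with opposite signs in the two beads. Leave one bead empty, and place each given variable in a bead of its own. For each equation, use a further bead with a variable $a$ on one path and $b$ on the other. Impose $a-\eta=0$, $b-\zeta=0$, and $a+b-\xi=0$. The empty bead allows us to impose $o=1$.

*The matroid $M^*(K_{3,n})$.* Its signed cocircuits are the signed cycles of $K_{3,n}$. Direct all edges towards the hubs $P,Q,R$. Use a vertex $0$ without variables, and for each given variable $\xi$ a vertex $v_\xi$ with $\xi$ on $(v_\xi,P)$. For each equation, use a vertex $w$ with $a$ on $(w,P)$ and $b$ on $(w,Q)$. The cycles

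$$(P,w,R,v_\xi),\qquad(R,w,Q,0,P,v_\eta),\qquad(P,w,Q,v_\zeta),\qquad(P,0,R,v_o)$$

have sums $\xi-a$, $b-\eta$, $b+\zeta-a$, and $o$. Set the first three to zero and the last to one.

In each case, the imposed equations have a binary solution exactly if the given ones do. The instances and all their numbers are polynomially bounded. ∎

**Corollary 5.1.** *Let $\mathcal G$ be a minor-closed class of graphs. Consider robust flows on digraphs, or robust perfect $b$-matchings on bipartite multigraphs, with unary capacities and underlying simple graph in $\mathcal G$. Feasibility is decidable in polynomial time if, for some $n$, the class contains none of $K_{2,n}$, $L_n$, $\Theta_n$, and $O_n$. Otherwise it is strongly $\mathcal{NP}$-complete.*

*Proof.* The matroid $M^*(K_{3,n})$ is not graphic. Every Whitney twist of one of the four graphs gives an isomorphic graph, so each is determined by its cycle matroid [22]. Lemma 5.1 therefore gives the algorithm.

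The four graphs are bipartite, and Lemma 3.2(i) adds no negated columns. After negating the rows of one side, a bipartite incidence matrix is that of an orientation. Where it differs from the orientation used above, we replace the variable $\xi$ by $1-\xi$. The resulting degree restrictions are non-negative, since each single scenario is feasible. ∎

In particular, with arbitrarily many scenarios, these two feasibility problems are easy on outerplanar graphs and strongly $\mathcal{NP}$-complete on series-parallel graphs.

## 6. Robust representative multi-selection problem

In the RobRS≡ problem [7], the elements are partitioned into parts, and each scenario prescribes how many elements to select from each part. The Helly number is at most two. Since no negated columns occur, the lower bound of Theorem 3.1 does not apply, and the threshold is in fact smaller.

Feasibility is easy, because the admissible numbers of fixed elements in a part form an interval. (Theorem 3.1 of [7] lists RobRS≡ among the problems with hard feasibility, but the reduction given there concerns costs.)

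**Theorem 6.1.** *The threshold of* RobRS≡ *is $\rho=e/(e-1)$.*

*Proof.* For a part, let $f(z)$ be the least cost of $z$ fixed elements, and let $g_\lambda(z)$ be the least cost of completing them in scenario $\lambda$. Interpolate linearly on the admissible interval. These functions are convex and non-negative, $f$ is non-decreasing, and $g_\lambda$ is non-increasing. Minimize $\sum f+\max_\lambda\sum g_\lambda$ by linear programming, where the sums run over the parts.

We round with a random threshold, as is common for prize-collecting problems [26]. Draw $\theta$ uniformly from $[0,1/\rho]$, and round a value $z$ up exactly if its fractional part exceeds $\theta$. The probability of this is at most $\rho$ times the fractional part. So the expectation of $f$ is at most $\rho f(z)$. Each $g_\lambda$ grows by a factor of at most $1/(1-\theta)$, and $\mathbb E[1/(1-\theta)]=\rho$. Trying all relevant thresholds gives a $\rho$-approximation.

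For the lower bound, take a hypergraph with vertex set $V$ from Theorem 2.1. Let $J=\lfloor(1-1/e)q\rfloor$ and $s_j=q/(q-j)$. Make copies $0,\dots,J$ of the hypergraph. Each vertex of copy $j$ is a part with two free elements, of cost $0$ and $s_j/(qQ)$. For $j\ge1$, it also has a fixed element of cost $(s_j-s_{j-1})/|V|$. Each edge of each copy gives a scenario with demand two at its vertices and demand one elsewhere. The costs can be scaled to integers.

In the Yes case, select in copy $j$ the fixed elements of the $j$ smallest color classes. An edge of copy $j$ has at most $Q(q-j)+j$ unselected vertices, so the second stage costs at most $1+e/Q$. The first stage costs at most $\sum_{j=1}^J(s_j-s_{j-1})(1-1/s_j)$. As $q$ grows, this tends to $\int_1^e(1-1/s)\,ds=e-2$.

In the No case, let $j$ be the last copy that has an edge without a selected vertex. Copy $0$ has one. In every later copy, at least a $(1-\varepsilon)$-fraction of the vertices is selected. The cost is thus at least $s_j+(1-\varepsilon)(s_J-s_j)\ge(1-\varepsilon)s_J$, and $s_J$ tends to $e$. The gap therefore approaches $e/(e-1)$. ∎

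## 7. Conclusion

We have determined the best constant ratio of the totally unimodular Rob2S≡ problem, with repeated and negated columns, on two kinds of classes. On classes closed under direct sums, it is the Helly number. On minor-closed classes, it is finite exactly if the connected members have bounded rank. Five families mark the point at which even feasibility becomes hard. For RobRS≡, the threshold is $e/(e-1)$.

Several questions remain. In Theorem 3.2(b), we have not determined how the best ratio grows with the input. We have not classified feasibility when the positions of the fixed elements are restricted. Capacities encoded in binary and $b$-matchings in non-bipartite graphs also lie outside our results.

## A. Appendix

In this appendix, we prove Theorem 5.1 in three steps. A largest circuit is almost spanning. Few contractions remove all crossings between its chords. Undoing these contractions spoils thinness for only a few elements.

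We work over $\mathrm{GF}(2)$. A *cycle* is a disjoint union of circuits, and a *cocycle* is a disjoint union of cocircuits. Both form vector spaces under symmetric difference, and the cycle space determines the matroid. Contracting an element erases it from all cycles. Deleting it retains the cycles that avoid it.

*Bounded* means bounded by a function of $n$. We repeatedly use that a digraph with $m$ vertices and out-degrees at most $d$ has a stable set of size at least $m/(2d+1)$.

**Lemma A.1.** *If $C$ is a largest circuit of a connected $n$-free matroid $M$, then $M/C$ has bounded rank.*

*Proof.* We may assume $r(M)\ge2$. For each circuit $P$ of $M/C$, there is a set $S\subseteq C$, unique up to complement, such that $P\cup S$ is a cycle. If $S$ and $C\setminus S$ are non-empty, we call $P$ an *ear* with these two *sides*. Then $C\cup P$ is a theta graph. As $C$ is largest, both sides have at least $|P|$ elements. Hence $|P|<n$.

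*Claim 1. For each circuit $Q$ of $M/C$, the component of $M/C$ containing $Q$ has an ear with more than $|Q|/2$ elements.*

We may assume that $Q$ is not an ear. Then $Q$ is a circuit of $M$, and the cycles within $C\cup Q$ are generated by $C$ and $Q$. Take a circuit $D$ of $M$ that meets both. Partition $D\setminus(C\cup Q)$ into circuits $R_i$ of $M/(C\cup Q)$. Extend each $R_i$ to a cycle $R_i\cup S_i\cup S_i'$ with $S_i\subseteq C$ and $S_i'\subseteq Q$. Either of these two sets may be complemented.

Suppose that for every $i$ one of $S_i,S_i'$ can be taken empty. The circuit $D$ is the sum of these cycles and possibly $C$ and $Q$. It then splits into two disjoint cycles, one containing $D\cap C$ and one containing $D\cap Q$. This is impossible.

So for some $i$, both sets are non-empty and proper. Choose $|S_i'|\ge|Q|/2$. In $M/C$, the set $Q\cup R_i$ is a theta graph, and $R_i\cup S_i'$ is the required ear. This proves Claim 1.

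It follows that every circuit of $M/C$ has fewer than $\min\{2n,|C|\}$ elements. Since $M/C$ has no coloops, each of its components of positive rank has an ear with at least two elements.

*Claim 2. The number of components of $M/C$ with positive rank is at most a bounded number $g$.*

Choose one such ear $P_i$ in each of them. Fix $e_0\in C$, and let $S_i$ be the side of $P_i$ that avoids $e_0$. The cycles within $C\cup\bigcup_iP_i$ are generated by $C$ and the sets $P_i\cup S_i$. If an element $e$ lies in $n$ of the sets $S_i$, contracting $C\setminus\{e_0,e\}$ makes their ears parallel paths. This gives $K_{2,n}$. So each element lies in fewer than $n$ of these sets.

Choose a pair $S_i'\subseteq S_i$, and draw an arc from $i$ to $j\ne i$ if $S_i'$ meets $S_j$. The out-degrees are below $2n$. If there are many ears, we find a stable set of $n$ indices. Retain only their ears, shorten each to two elements, and contract all of $C$ outside their pairs. The result is $O_n$. This proves Claim 2.

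Let $f(2)=1$ and $f(\ell)=\ell+g\,f(\ell-1)$. By the two claims and induction, a connected $n$-free matroid whose circuits have at most $\ell$ elements has rank at most $f(\ell)$. Hence $r(M/C)\le g\,f(2n)$. ∎

Now let $C$ be a spanning circuit. Each $e\notin C$ splits $C$ into two *sides*, each of which forms a cycle with $e$. Two elements *cross* if all four intersections of their sides, called *quadrants*, are non-empty. Contracting a proper subset of $C$ leaves a spanning circuit and restricts the sides to it.

**Lemma A.2.** *If an $n$-free matroid has a spanning circuit $C$, then some bounded subset of $C$ contains a whole quadrant of every crossing pair.*

*Proof.* A *quadruple* consists of one element from each quadrant of a crossing pair. The union of a maximal family of disjoint quadruples contains a quadrant of every crossing pair. It thus suffices to exclude a very large family of disjoint quadruples $Q_i$, with crossing pairs $e_i,f_i$.

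Contracting $e_i$ and $f_i$ turns their quadrants into four parallel paths. As $\Theta_n$ is excluded, two quadrants have fewer than $n$ elements. Let $p_i,q_i\in Q_i$ lie in these two. By passing to a stable set, we may assume that these quadrants meet no other $Q_j$.

Contract all of $C$ outside the remaining quadruples. The quadrants are now $\{p_i\}$, $\{q_i\}$, $R_i$, and $R_i'$. Let $r_i$ be the element of $Q_i\cap R_i$. After renaming and passing to a subfamily, $e_i$ has the side $R_i+p_i$, and one of the following holds for all $i$:

- type α: $f_i$ has the side $R_i+q_i$;
- type β: $f_i$ has the side $\{p_i,q_i\}$.

By Ramsey's theorem, we may also assume that there are sets of letters $I^<,I^>\subseteq\{p,q\}$ such that $R_i\cap\{p_j,q_j\}$ is given by $I^<$ for all $j<i$ and by $I^>$ for all $j>i$. Let $m$ be the number of indices left. To *keep* a subset of $C$ means to contract the rest of $C$. We use that a circuit of four elements, together with elements for all three splits into pairs, is the Fano matroid.

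*Case 1: $I^<=I^>\in\{\emptyset,\{p,q\}\}$.* By exchanging $R_i$ and $R_i'$ and renaming, we may assume that both sets are empty. If an element $w$ lies in three sets $R_i$, keep $w$ and the three elements $p_i$. The sides $\{w,p_i\}$ give the Fano matroid.

So each $r_j$ lies in at most two sets $R_i$. By passing to a stable set, we may assume that it lies only in $R_j$. Keep all $p_i,q_i,r_i$. Each $e_i$ forms a triangle with $p_i,r_i$. Each $f_i$ forms a triangle with $q_i$ and one of $p_i,r_i$. Delete the element shared by the two triangles. The remaining cycles are generated by disjoint circuits of size four and by $\bigcup_i\{e_i,q_i\}$. This is a large necklace.

*Case 2: $\{I^<,I^>\}=\{\emptyset,\{p,q\}\}$.* By reversing the order, assume $I^>=\emptyset$. Keep all $p_i,q_i$.

For type α, draw $C$ as a cycle with edges $q_m,\dots,q_1,p_1,\dots,p_m$ in this order. Let $u_i$ lie between $p_i$ and $p_{i+1}$, and let $v_i$ lie between $q_i$ and $q_{i+1}$. For $1<i<m$, we have $e_i=u_iv_{i-1}$ and $f_i=u_{i-1}v_i$. This gives $L_{m-1}$.

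For type β, use the order $p_1,q_1,\dots,p_m,q_m$. Then $e_i$ joins the start vertex to the common end of $p_i$ and $q_i$, and $f_i$ joins their other ends. Contracting $f_2,\dots,f_{m-1}$ gives a graph containing $K_{2,m-2}$.

*Case 3: one of the two sets is a singleton.* By reversing the order, assume that $I^>$ is one.

For type β, keep $p_j,q_j$ for $j>1$, and contract $e_1$. The cycles on the elements $p_j,q_j,f_j$ are generated by the triples $\{p_j,q_j,f_j\}$, the set of all $p_j$, and the set of all $q_j$. These sets generate the cut space of $K_{3,m-1}$. We obtain $M^*(K_{3,m-1})$.

For type α, assume $I^>=\{p\}$ by symmetry. There are four possibilities.

- If $I^<=\{p\}$, keep all $p_i,q_i$ and contract $e_1$. We obtain generators of the same form, and thus $M^*(K_{3,m})$.
- If $I^<=\{q\}$, keep $p_i,q_i$ for $i\le2n$. All four quadrants of $e_1,e_{n+1}$ have $n$ elements, which gives $\Theta_n$.
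- If $I^<=\emptyset$, keep $q_1,q_2,q_3,p_4$. For $i\le3$, the element $f_i$ has the side $\{q_i,p_4\}$. This gives the Fano matroid.
- If $I^<=\{p,q\}$, keep $p_1,p_2,p_3,q_4$. For $i\le3$, the element $f_i$ has the side $\{p_i,q_4\}$. This also gives the Fano matroid.

Every case is contradictory if the family is large enough. ∎

**Lemma A.3.** *Let $M$ be simple and $n$-free, and let $X$ be an independent set of bounded size. Suppose that $M/X$ has a spanning circuit $C$ with $|C|\ge3$ and no crossing pair. Then we can compute in polynomial time a set $T\subsetneq C$ that is thin in $M$ and for which $|C\setminus T|$ is bounded.*

*Proof.* We use the tree representation of a cross-free family [25]. It gives a tree $\mathcal T$ whose edges are the elements outside the closure $\mathrm{cl}(X)$. Its pendant edges are the elements of $C$, and every other edge separates them into its two sides. The two edges at a node of degree two are parallel in $M/X$. The stars of the inner nodes generate the cycle space of $M/\mathrm{cl}(X)$. In particular, every path between two leaves is a cocycle of $M$.

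For $x\in X$, choose a cocycle $D_x$ with $D_x\cap X=\{x\}$. Let $W_x$ be the set of inner nodes at which $D_x$ has odd degree. Adding suitable sets $D_x$ to any cocycle gives a cocycle of $M/\mathrm{cl}(X)$. Hence

$$\text{every cocycle of }M\text{ has even degree at each inner node outside }\textstyle\bigcup_xW_x.\tag{5}$$

*Step 1: each $W_x$ is bounded.* Restrict $M/(X-x)$ to the tree edges and $x$. The cycle space of this minor is generated by the stars of the inner nodes, with $x$ added exactly at the nodes of $W_x$. Deleting a non-pendant edge replaces the generators at its ends by their sum. Deleting a pendant edge removes the generator that contains it.

Suppose that the smallest subtree containing $W_x$ has three leaves $v_1,v_2,v_3$. Let $g_i$ be its edge at $v_i$. Choose a path from $v_i$ to a leaf of $\mathcal T$ that avoids $g_i$, and let $a_i$ be its pendant edge. Contract the tree edges outside the subtree and these paths. Delete the other tree edges except the $g_i$ and $a_i$. The generators become the three sets $\{g_i,a_i,x\}$, and $\{g_1,g_2,g_3\}$ with or without $x$. In both cases this is the Fano matroid.

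So $W_x$ lies on a path $P$ between two leaves. Since $M$ is simple and binary, a parallel class of $M/X$ has at most $2^{|X|}$ elements. Thus any $2^{|X|}$ consecutive inner nodes of $P$ include one of degree at least three.

Suppose that $|W_x|\ge2n(2^{|X|}+1)$. Starting at the first inner node of $P$, form $2n$ consecutive segments, each with exactly $2^{|X|}+1$ nodes of $W_x$. This number is odd. Let $g_{i-1}$ and $g_i$ be the edges of $P$ that bound segment $i$. Choose a path that branches off in this segment and ends in a pendant edge $a_i$.

Contract the tree edges outside $P$ and these paths. Delete the other tree edges except the $g_i$ and $a_i$. The generators become $\{g_{i-1},g_i,a_i,x\}$ for $i\in[2n]$. They describe the following graph: the $a_i$ form a path, the $g_i$ join its vertices alternately to two further vertices, and $x$ joins these two. Contracting every second $a_i$ gives a graph containing $K_{2,n}$, a contradiction.

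*Step 2: choice of $T$.* Let $H$ be the smallest subtree containing all $W_x$ and one arbitrary inner node. Let $W$ consist of these nodes and the nodes of degree at least three in $H$. Then $W$ is bounded and cuts $H$ into $|W|-1$ paths, which we call *corridors*. The *foot* of $a\in C$ is the node of $H$ nearest to $a$.

For each $v\in W$, reserve $n$ elements with foot $v$. For each end of each corridor, consider the elements with foot in the interior of the corridor, and reserve $n$ whose feet are nearest to that end. If fewer than $n$ are available, reserve all. Let $T$ be the set of unreserved elements of $C$. Then $1\le|C\setminus T|\le3n|W|$.

*Step 3: $T$ is thin.* Suppose that a cocircuit $D$ contains three elements of $T$. By minimality, $D$ contains no path between two leaves. By (5), its intersection with each branch hanging off $H$ is empty or a single path from a leaf to $H$.

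Let $a\in D\cap T$. If the foot of $a$ lies in $W$, we call the $n$ elements reserved there the *partners* of $a$.

Otherwise the foot lies inside a corridor. By (5), the part of $D$ in this corridor and in the branches at its interior nodes decomposes into paths. These paths end at leaves or at ends of the corridor. The path starting with $a$ must reach an end of the corridor. Since $a$ is unreserved, $n$ elements were reserved for that end, and their feet lie on this path. They are the partners of $a$.

Let $Y$ be the set of non-pendant tree edges that lie in $D$ or outside $H$. We claim that $D\setminus Y$ is a cocircuit of $M\setminus Y$. Let $D'\subseteq D\cup Y$ be a non-empty cocycle of $M$. Its pendant edges belong to $D$. By (5), in each branch off $H$ it is therefore empty or agrees with $D$. Hence $D'\subseteq D$, so $D'=D$. This proves the claim.

The tree path between $a$ and a partner $a'$ has all its other edges in $Y$. So $\{a,a'\}$ is a cocycle of $M\setminus Y$. The cocircuit $D\setminus Y$ has at least three elements and thus contains neither a coloop nor a series pair. Consequently, our three elements lie in distinct series classes of $M\setminus Y$, each together with its $n$ partners.

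In $M\setminus Y$, contract all elements outside $D$ except these partners. Delete all elements of $D$ except the chosen three. The result is $\Theta_{n+1}$, a contradiction. ∎

*Proof of Theorem 5.1.* If the rank is below a suitable bound, take $T=\emptyset$. Otherwise, take a largest circuit and contract a basis of its quotient. By Lemma A.1 this basis is bounded, and the circuit becomes spanning. Then contract the set given by Lemma A.2. The contracted elements form a set $X$ as required in Lemma A.3. The resulting thin set $T$ is independent, and $|C|=r(M)-|X|+1$ gives the bound on its size.

It remains to find suitable $X$ and $C$ in polynomial time. We enumerate all independent sets $X$ up to the bounded size. If $X$ is suitable, then in the simplification of $M/X$ the circuit $C$ consists exactly of the elements whose contraction leaves a connected matroid.

Indeed, contracting an element of $C$ leaves a loopless matroid with a spanning circuit. After contracting any other element $e$, the cocircuits are the paths between leaves that avoid $e$. None of them meets both sides of $e$, so the matroid is disconnected.

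For each $X$, we compute this candidate for $C$ and test the hypotheses of Lemma A.3. We apply the lemma to the first pair that passes. ∎
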